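\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CZ}{\mathcal{CZ}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\sbar}{\overline{\sigma}}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{eg}{Example}

\title{A Short Exactness Proof for the Two-Step Minkowski Difference under Rich Constrained Zonotope Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computing backward reachable sets under uncertainty calls for Minkowski differences. The two-step approach of Yang, Zhang, Jeannin and Ozay uses one linear program to under-approximate the difference of a constrained zonotope and a zonotope. Their main theorem says that a nonempty difference is returned exactly if the minuend is given in a suitable ``rich'' representation. We give a short proof of this theorem from the definitions. The proof applies whenever the stacked generator and constraint matrix of the minuend has independent columns. Each point then has at most one coefficient vector, and a single inequality gives both the feasibility of the linear program and the exactness of its output. Neither set needs to be full-dimensional. We also recover the other two theorems of Yang et al., which concern the individual steps.
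\end{abstract}

\section{Introduction}

\subsubsection{Backward Reachability and Minkowski Difference}
To reach a target in spite of an additive disturbance, a controller must aim at the target shrunk by the disturbance set \cite{br}. This shrunken set is a Minkowski difference. For a target in halfspace representation (H-Rep), it is obtained by shifting each halfspace by the value of a support function \cite{kg}. The other operations of a reachability recursion, however, are cheaper in generator-based representations, and a method is then needed to subtract in those representations.

\subsubsection{Constrained Zonotopes}
The constrained generator representation (CG-Rep) of Scott et al.\ \cite{scott} describes a polytope as an affine image of a slice of a cube. Building on \cite{yo}, Yang, Zhang, Jeannin and Ozay \cite{yzjo} subtract a zonotope from such a set in two steps. They first enclose the zonotope in an auxiliary set modeled on the minuend, and then subtract that set generator by generator. The output is an under-approximation whose CG-Rep has the size of the minuend's. Their main theorem \cite[Theorem 3]{yzjo} states that, for a rich CG-Rep built from an H-Rep, the output equals the difference whenever the latter is nonempty. They prove it by showing separately that neither step loses anything.

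Vinod, Weiss and Di Cairano \cite{vwd} prove the under-approximation property without the auxiliary set, and for symmetric convex compact subtrahends, by mapping the subtrahend linearly into the space of coefficients. For full-dimensional minuends, they also study CG-Reps whose stacked generator and constraint matrix is invertible, and they give sufficient conditions for exactness. An inner approximation for constrained convex generators appears in \cite{sv}.

\subsubsection{Containment Certificates}
Our proof rests on the inequality $|\delta|+|\Gamma|\one\le\one$. This is the zonotope containment certificate of Sadraddini and Tedrake \cite[Theorem 3]{st}. They derive it through linear programming duality, and show that it is lossless if the outer generator matrix has independent columns \cite[Corollary 1]{st}. Once generators and constraints are stacked as in \cite{scott}, Theorem~\ref{thm:core} below could also be deduced from those results. We give a direct argument instead. The map $\xi\mapsto\delta+\Gamma\xi$ that it uses is an affine decision rule in the sense of \cite{bt}; see \cite{lec} for a recent study of when such rules are exact.

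\subsubsection{Contributions}
The algorithm and the theorem are due to \cite{yzjo}. Our contribution is the proof, which starts from the observation that membership in the output of the algorithm \emph{is} the above certificate.

\emph{i)} We show that, if the stacked matrix has independent columns and the difference is nonempty, then the linear program is feasible and its output is exact (Sec.~\ref{sec:core}). The argument uses the uniqueness of solutions of a linear system and a choice of signs. It needs no auxiliary set, duality, matrix inverse, or rules of Minkowski arithmetic.

\emph{ii)} We deduce \cite[Theorem 3]{yzjo} in full, because the stacked matrix of a rich CG-Rep is triangular with positive diagonal (Sec.~\ref{sec:rich}). The requirement in \cite{yzjo} that this CG-Rep be centered using a point of the unknown difference is not needed.

\emph{iii)} We recover \cite[Theorems 1 and 2]{yzjo} in a few lines each (Sec.~\ref{sec:steps}). Neither is used in the main proof.

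\section{Notations \& Preliminaries}

Absolute values and inequalities of vectors and matrices are taken entry by entry. The symbols $\one$ and $\zero$ stand for arrays of ones and of zeros. Commas join blocks side by side, and semicolons stack them. The \emph{Minkowski difference} of $\mathcal S,\mathcal R\subseteq\mathbb R^n$ is $\mathcal S\ominus\mathcal R=\{x\mid x+\mathcal R\subseteq\mathcal S\}$.

Throughout, the minuend is a \emph{constrained zonotope} and the subtrahend is a \emph{zonotope}:
\begin{align*}
\CZ&=\langle G,c,A,b\rangle:=\{G\theta+c\mid A\theta=b,\ |\theta|\le\one\},\\
\Z&=\langle G',c'\rangle:=\{G'\xi+c'\mid |\xi|\le\one\},
\end{align*}
where $G\in\mathbb R^{n\times N}$, $A\in\mathbb R^{m\times N}$ and $G'\in\mathbb R^{n\times N'}$. The tuple $\langle G,c,A,b\rangle$ is a CG-Rep of $\CZ$. For $v\ge\zero$, the matrix $\diag(v)$ maps the unit cube onto $\{\theta\mid|\theta|\le v\}$, so
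\begin{multline}
\langle G\diag(v),c,A\diag(v),b\rangle\\
=\{G\theta+c\mid A\theta=b,\ |\theta|\le v\}.
\label{eq:scale}
\end{multline}

We call $\theta\in\mathbb R^N$ a \emph{coefficient vector} of a point $y$ if $G\theta+c=y$ and $A\theta=b$, with no bound imposed on $\theta$. Thus $y\in\CZ$ iff $y$ has a coefficient vector with $|\theta|\le\one$.

\begin{lem}\label{lem:sign}
Let $\delta\in\mathbb R^N$ and $\Gamma\in\mathbb R^{N\times N'}$. Then $|\delta+\Gamma\xi|\le\one$ for all $|\xi|\le\one$ iff $|\delta|+|\Gamma|\one\le\one$.
\end{lem}

\begin{proof}
In row $i$ we have $|\delta_i+\sum_j\Gamma_{ij}\xi_j|\le|\delta_i|+\sum_j|\Gamma_{ij}|$. Equality holds when the $\xi_j=\pm1$ are chosen to give all nonzero terms the same sign.
\end{proof}

\section{Problem Description}

The two-step approach of \cite{yzjo} solves the linear program
\begin{equation}
\begin{array}{rl}
\min_\Gamma & \||\Gamma|\one\|_1\\
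\text{s.t.} & [G;A]\Gamma=[G';\zero],\quad |\Gamma|\one\le\one,
\end{array}
\tag{LP}\label{eq:lp}
\end{equation}
sets $\sbar=|\Gamma|\one$, and returns
\[
\CZ_{\rm d}=\langle G\diag(\one-\sbar),\,c-c',\,A\diag(\one-\sbar),\,b\rangle .
\]
We use this definition for every feasible $\Gamma$, optimal or not. By Eq.~\eqref{eq:scale},
\begin{equation}
x\in\CZ_{\rm d}\iff
\begin{array}{l}
x+c'\text{ has a coefficient vector }\delta\\
\text{with }|\delta|+|\Gamma|\one\le\one .
\end{array}
\label{eq:member}
\end{equation}

There are three things to prove. For any CG-Rep, $\CZ_{\rm d}$ must lie in $\CZ\ominus\Z$. For a rich CG-Rep and a nonempty difference, \eqref{eq:lp} must be feasible, and $\CZ_{\rm d}$ must be all of $\CZ\ominus\Z$.

\section{Comparing $\CZ_{\rm d}$ with $\CZ\ominus\Z$}\label{sec:core}

The following theorem treats the three claims together.

\begin{thm}\label{thm:core}
Let $\CZ=\langle G,c,A,b\rangle$ and $\Z=\langle G',c'\rangle$.
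\begin{itemize}
\item[i)] Every feasible point of \eqref{eq:lp} gives $\CZ_{\rm d}\subseteq\CZ\ominus\Z$.
\item[ii)] If $[G;A]$ has independent columns and $\CZ\ominus\Z\ne\emptyset$, then \eqref{eq:lp} has exactly one feasible point, and $\CZ_{\rm d}=\CZ\ominus\Z$.
\end{itemize}
\end{thm}

\begin{proof}
Suppose that $\delta$ is a coefficient vector of $x+c'$ and that $[G;A]\Gamma=[G';\zero]$. Then $\delta+\Gamma\xi$ is a coefficient vector of $x+c'+G'\xi$ for every $\xi$. Hence, by Lemma~\ref{lem:sign},
\begin{equation}
|\delta|+|\Gamma|\one\le\one\ \Longrightarrow\ x+\Z\subseteq\CZ .
\label{eq:key}
\end{equation}
In view of Eq.~\eqref{eq:member}, this proves bullet i).

If $[G;A]$ has independent columns, the converse of \eqref{eq:key} holds too. Indeed, $\delta+\Gamma\xi$ is then the \emph{only} coefficient vector of $x+c'+G'\xi$. So $x+\Z\subseteq\CZ$ forces $|\delta+\Gamma\xi|\le\one$ for all $|\xi|\le\one$, and Lemma~\ref{lem:sign} applies.

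For bullet ii), take any $x\in\CZ\ominus\Z$, and let $g'_j$ be the $j^{\rm th}$ column of $G'$. The points $x+c'$ and $x+c'+g'_j$ lie in $\CZ$, so they have coefficient vectors $\delta$ and $\theta^{j}$. The matrix $\Gamma$ with columns $\theta^{j}-\delta$ solves $[G;A]\Gamma=[G';\zero]$. It is the only solution, so it does not depend on $x$. The converse of \eqref{eq:key} gives $|\delta|+|\Gamma|\one\le\one$. Therefore $\Gamma$ is feasible, and $x\in\CZ_{\rm d}$ by Eq.~\eqref{eq:member}.
\end{proof}

\section{Exactness for Rich CG-Reps}\label{sec:rich}

We recall the construction of \cite[Sec.~V]{yzjo}. Let
\begin{itemize}
\item[1)] $\CZ=\{y\mid Hy\le a\}$, where the rows $h_1^\top,\dots,h_\ell^\top$ of $H$ are nonzero;
\item[2)] $r>0$ and $c\in\mathbb R^n$ be such that the cube $\langle rI,c\rangle$ contains $\CZ$, and
\[
d_i:=a_i-h_i^\top c+r\|h_i\|_1>0,\quad i=1,\dots,\ell;
\]
\item[3)] $G=[rI,\zero]$, $A=[rH,\tfrac12\diag(d)]$ and $b=a-Hc-\tfrac12d$.
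\end{itemize}
We call the resulting tuple $\langle G,c,A,b\rangle$ a \emph{rich CG-Rep}. One always exists: an affine image of a polyhedron has an H-Rep \cite[Lecture 1]{z}, and bullet 2) holds for any $c$ once $r$ is large.

In place of $d_i>0$, the construction in \cite{yzjo} asks that $c\in c'+(\CZ\ominus\Z)$. That is a special case of ours. Since $c'\in\Z$, it implies $c\in\CZ$, and so $d_i\ge r\|h_i\|_1>0$.

To check that the tuple represents $\CZ$, note that $[u;s]$ is a coefficient vector of $y$ iff
\[
y=c+ru,\qquad a_i-h_i^\top y=\tfrac12d_i(1+s_i)\ \text{ for all }i.
\]
The bounds $|u|\le\one$ and $|s|\le\one$ thus say that $y\in\langle rI,c\rangle$ and $\zero\le a-Hy\le d$. The last inequality holds on the whole cube by the definition of $d$. What remains is $\langle rI,c\rangle\cap\{y\mid Hy\le a\}=\CZ$.

We can now prove the main theorem.

\begin{thm}[{\cite[Theorem 3]{yzjo}}]\label{thm:main}
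Let $\CZ$ be any constrained zonotope, given by a rich CG-Rep, and let $\Z$ be any zonotope.
\begin{itemize}
\item[i)] If $\CZ\ominus\Z$ is empty, then \eqref{eq:lp} is infeasible or $\CZ_{\rm d}$ is empty.
\item[ii)] Otherwise, \eqref{eq:lp} is feasible and $\CZ_{\rm d}=\CZ\ominus\Z$.
\end{itemize}
\end{thm}

\begin{proof}
The matrix $[G;A]=[rI,\zero;\,rH,\tfrac12\diag(d)]$ is triangular with positive diagonal, so its columns are independent. Each bullet follows from the same bullet of Theorem~\ref{thm:core}.
\end{proof}

\begin{rmk}
The proof of this theorem in \cite{yzjo} passes through Propositions 5--8 and Theorem 2 of that paper. It uses an identity for Minkowski differences of linear images, the tightness of a bounding box, and the H-Rep difference formula of \cite{kg}. It also computes $\Gamma$ explicitly, bounds its two blocks of rows to obtain feasibility, and estimates the support function of the auxiliary set. The proof of Theorem~\ref{thm:core} replaces all of these.

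In \cite[Theorem 1]{vwd}, the proof of the inclusion alone invokes the rules for linear images and translates of Minkowski differences, the H-Rep difference formula, and the calculus of support functions. None of these is needed above, for either the inclusion or the equality. Our comparison with \cite{vwd} is limited to that proof and to zonotopic subtrahends, and we claim no novelty for the fact that an invertible $[G;A]$ gives exactness.
\end{rmk}

\section{Recovering the Two Steps}\label{sec:steps}

The proof of the main theorem is complete. This section derives the results of \cite{yzjo} about the individual steps.

\subsection{Step I: The Enclosure Program}

In \cite{yzjo}, \eqref{eq:lp} is obtained from the following larger program in the variables $(\sbar,c_{\rm s},b_{\rm s},\Gamma,\beta,\Lambda)$, where $K=[A;-A;I;-I]$:
\begin{equation}
\begin{array}{rl}
\min & \|\sbar\|_1\\
\text{s.t.} & G\Gamma=G',\quad G\beta=c_{\rm s}-c',\quad \zero\le\sbar\le\one,\\
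& \Lambda\ge\zero,\quad \Lambda[I;-I]=K\Gamma,\\
& \Lambda\one\le[b_{\rm s};-b_{\rm s};\sbar;\sbar]+K\beta .
\end{array}
\label{eq:big}
\end{equation}
The next result is \cite[Theorem 1]{yzjo}. We eliminate $\Lambda$ in the same way as in the proof of \cite[Theorem 3]{st}.

\begin{prop}\label{prop:lp}
A pair $(\sbar,\Gamma)$ is part of a feasible point of \eqref{eq:big} iff $[G;A]\Gamma=[G';\zero]$ and $|\Gamma|\one\le\sbar\le\one$. In that case one may take $c_{\rm s}=c'$, $b_{\rm s}=\zero$ and $\beta=\zero$. Hence \eqref{eq:big} and \eqref{eq:lp} have the same optimal value and the same optimal matrices $\Gamma$.
\end{prop}

\begin{proof}
If $\Lambda=[\Lambda_1,\Lambda_2]\ge\zero$ and $\Lambda_1-\Lambda_2=K\Gamma$, then $\Lambda\one\ge|K\Gamma|\one$. Equality holds when $\Lambda_1,\Lambda_2$ are the positive and negative parts of $K\Gamma$. So a suitable $\Lambda$ exists iff, for both signs,
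\[
|A\Gamma|\one\le\pm(b_{\rm s}+A\beta),\qquad |\Gamma|\one\le\sbar\pm\beta .
\]
Averaging over the signs gives $A\Gamma=\zero$ and $|\Gamma|\one\le\sbar$. Conversely, these two conditions suffice when $b_{\rm s}=\zero$, $\beta=\zero$ and $c_{\rm s}=c'$. Finally, the cost for a fixed $\Gamma$ is least at $\sbar=|\Gamma|\one$.
\end{proof}

\subsection{Step II: Subtracting the Auxiliary Set}

Let $\Gamma$ be feasible for \eqref{eq:lp} and let $\sbar=|\Gamma|\one$. The auxiliary set of \cite{yzjo} is
\[
\CZ_{\rm s}=\langle G\diag(\sbar),c',A\diag(\sbar),\zero\rangle .
\]
The following statement contains \cite[Theorem 2]{yzjo}, where $\Gamma$ is taken to be a minimizer.

\begin{prop}\label{prop:sandwich}
We have $\Z\subseteq\CZ_{\rm s}$ and
\begin{equation}
\CZ_{\rm d}\subseteq\CZ\ominus\CZ_{\rm s}\subseteq\CZ\ominus\Z .
\label{eq:sandwich}
\end{equation}
If $[G;A]$ has independent columns, i.e., the null spaces of $G$ and $A$ meet only in $\zero$, then the three sets in \eqref{eq:sandwich} are equal.
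\end{prop}

\begin{proof}
By Eq.~\eqref{eq:scale}, $\CZ_{\rm s}$ consists of the points $G\sigma+c'$ with $A\sigma=\zero$ and $|\sigma|\le\sbar$. Taking $\sigma=\Gamma\xi$ shows that $\Z\subseteq\CZ_{\rm s}$, which gives the second inclusion in \eqref{eq:sandwich}. If $x$ and $\delta$ are as in Eq.~\eqref{eq:member}, then $\delta+\sigma$ is a coefficient vector of $x+G\sigma+c'$, and $|\delta+\sigma|\le\one$. This gives the first inclusion. For independent columns, the two outer sets coincide: by Theorem~\ref{thm:core} ii) if $\CZ\ominus\Z\neq\emptyset$, and because both are empty otherwise.
\end{proof}

\section{Example}

The column condition in Theorem~\ref{thm:core} ii) cannot simply be dropped, even on the real line.

\begin{eg}
Let $\CZ=\{y\mid 2\le y\le4\}$ and $\Z=\langle1,0\rangle$, so that $\CZ\ominus\Z=\{3\}$.

One CG-Rep of $\CZ$ has $G=[3,1,0]$, $c=0$, $A=[1,0,1]$ and $b=2$. The equality constraint of \eqref{eq:lp} gives $\Gamma=[t;1-3t;-t]$. The cost $2|t|+|1-3t|$ has its unique minimum at $t=1/3$, which is feasible. Eq.~\eqref{eq:member} then requires $\delta_1+\delta_3=2$ with $|\delta_1|,|\delta_3|\le2/3$. Hence $\CZ_{\rm d}=\emptyset$.

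Now take the rich CG-Rep with $H=[1;-1]$, $a=[4;-2]$, $c=3$ and $r=1$. It has $G=[1,0,0]$, $A=[1,1,0;-1,0,1]$ and $b=\zero$. The only feasible point is $\Gamma=[1;-1;1]$. Thus $\sbar=\one$ and $\CZ_{\rm d}=\{3\}$, in agreement with Theorem~\ref{thm:main}.
\end{eg}

\section{Conclusion}

We proved the exactness theorem of \cite{yzjo} from one property of rich CG-Reps, namely that coefficient vectors are unique. Under this property, a translate of $\Z$ inside $\CZ$ has coefficients $\delta+\Gamma\xi$ that must stay in the unit cube. The resulting inequality implies the bound in the linear program, and it is also the membership condition for the output. A rich CG-Rep can moreover be chosen once and used for every zonotopic subtrahend. Constructing it still requires an H-Rep of the minuend, and our proof does not reduce that cost.

\end{document}
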